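# Convex hull results for constant capacity fixed-charge networks: two excluded minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow cover inequalities give the convex hull of the constant capacity single node flow set and of the warehouse problem with fixed costs. We determine how far this extends among single-commodity networks whose arcs all have the same capacity. Fix a connected graph and the residues of its supplies modulo the capacity. Flow covers give the convex hull for every choice of (possibly parallel) arcs on this graph and of supplies with these residues if and only if two minors are absent: a triangle with three nonzero residues, and $K_4$ with at least one nonzero residue. If either is present, then for some choice even the split closure is larger than the convex hull. In particular, flow covers suffice on all series-parallel networks with one source and one sink, and on all series-parallel networks whose supplies are multiples of half the capacity. Passing to totally unimodular systems yields no further nontrivial cases. We also obtain the convex hull of the constant capacity warehouse problem on a scenario tree, when the bounds on cumulative net purchases have at most one nonzero residue.

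*Keywords:* Fixed-charge network flow; Convex hull; Flow cover inequalities; Split closure; Excluded minors; Warehouse problem

## 1. Introduction

In the fixed-charge network flow problem a commodity is routed from supply nodes to demand nodes, and a set-up cost is paid on each arc that is used. Lot-sizing, network loading and the warehouse problem are special cases. We suppose that all arcs have the same capacity, which we scale to 1.

Let $D=(V,A)$ be a digraph, possibly with parallel arcs, and let $b\in\mathbb R^V$ with $b(V)=0$. Here $b(U)=\sum_{v\in U}b_v$, and $\delta^+(U)$ and $\delta^-(U)$ denote the arcs leaving and entering $U$. The linear relaxation $P$ is

$$x(\delta^+(v))-x(\delta^-(v))=b_v\qquad v\in V,\tag{1}$$
$$0\le x_a\le z_a\le 1\qquad a\in A,\tag{2}$$

and the feasible set is $X=\{(x,z)\in P: z\in\{0,1\}^A\}$. An arc without a fixed cost is modeled by taking the face $z_a=1$. Any real solution of (1), whatever its signs, is called a *$b$-flow*.

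Suppose that $b(U)$ has fractional part $r>0$. The *flow cover inequalities* of $U$ can be written together as

$$\sum_{a\in\delta^+(U)}\min\Big\{\frac{x_a}{r},\frac{z_a-x_a}{1-r}\Big\}+\sum_{a\in\delta^-(U)}\min\Big\{\frac{x_a}{1-r},\frac{z_a-x_a}{r}\Big\}\ge1.\tag{3}$$

Choose the second term on $I\subseteq\delta^+(U)$ and on $J\subseteq\delta^-(U)$, and the first term elsewhere. Using (1), this gives the familiar form

$$x(I)-rz(I)\le(1-r)\lfloor b(U)\rfloor+x(\delta^-(U)\setminus J)+(1-r)z(J).$$

Let $F$ be the set of points of $P$ satisfying (3) for all such $U$. The *split closure* [7] is

$$SC=\bigcap_{\pi\in\mathbb Z^A,\ \pi_0\in\mathbb Z}\operatorname{conv}\{(x,z)\in P:\ \pi z\le\pi_0\ \text{ or }\ \pi z\ge\pi_0+1\}.$$

Flow covers are split cuts. Indeed, the chosen inequality reads $u/r+v/(1-r)\ge1$, where $u,v\ge0$ and $u-v=b(U)+z(J)-z(I)$ on $P$. It therefore holds when $z(I)-z(J)\le\lfloor b(U)\rfloor$ and when $z(I)-z(J)\ge\lceil b(U)\rceil$. Hence

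$$\operatorname{conv}(X)\subseteq SC\subseteq F.\tag{4}$$

Padberg, Van Roy and Wolsey [15] prove that flow covers give the convex hull of the constant capacity single node set with arcs in one direction. Atamtürk [1] treats arcs in both directions with general integer variables. Wolsey and Yaman [18] find that flow covers also suffice for the warehouse problem with fixed costs, so that its convex hull is an intersection of single node convex hulls. In [19] they extend this to certain paths with several purchases and sales per period and bounds on the stocks, and they settle the 0-1 single node case. Their projections use Fourier–Motzkin elimination.

On the other side, three-node networks can need further inequalities [2], and Chopra, Gilboa and Sastry [6] show that the problem with capacity bought in batches is NP-hard with one source and one sink. See [3,4] for other cut-based and path-based inequalities.

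These results leave open which networks have the property found in [18,19]. We answer this in terms of the underlying graph and the fractional parts of the supplies. The proof consists of

(1) showing that two excluded minors leave only two kinds of fractional blocks,

(2) reading (3) as the cut condition for an auxiliary flow in one kind and for a $T$-join in the other,

(3) rounding the resulting point along series and parallel reductions, and

(4) constructing three small networks that defeat all split cuts.

Auxiliary flows that carry the fractional part of a solution appear in [6,18]. The rounding of two flows in step (3) is akin to known integrality results for multicommodity networks [17]. The first network in step (4) is a mixing set [12], and mixing inequalities are known to have split rank above one in general [8]. The form of the theorem follows the excluded minor characterization of Chvátal rank one by Gerards and Schrijver [11].

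### 1.1. Main results

A *pair* $(G,\beta)$ consists of a connected loopless graph $G=(V,E)$ and a map $\beta:V\to\mathbb R/\mathbb Z$ with $\beta(V)=0$. A node or a set $U$ is *fractional* if $\beta(U)\neq0$. A *network on* $(G,\beta)$ is obtained by placing any number of arcs, in either direction, on each edge of $G$, and choosing $b\equiv\beta \pmod 1$ with $b(V)=0$.

A *$K_h$-model* is a partition of $V$ into $h$ sets that induce connected subgraphs of $G$ and are pairwise adjacent. A *bond* is one of the sets of a $K_2$-model. The two obstructions are:

- a *fractional triangle*, which is a $K_3$-model whose three sets are all fractional;
- a *fractional $K_4$*, which is a $K_4$-model with at least one fractional set.

For a block $B$ of $G$ and a node $v$ of $B$, let $V_v$ be the component of $G-E(B)$ containing $v$, and put $\beta_B(v)=\beta(V_v)$.

**Theorem 1.** *For a pair $(G,\beta)$ the following are equivalent.*

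*(i) $F=\operatorname{conv}(X)$ for every network on $(G,\beta)$.*

*(ii) $SC=\operatorname{conv}(X)$ for every network on $(G,\beta)$.*

*(iii) $(G,\beta)$ has no fractional triangle and no fractional $K_4$.*

*(iv) Every block $B$ with $\beta_B\ne0$ has no $K_4$ minor and satisfies one of the following:*

- *(a) there are $r\in(0,1)$ and an integer vector $d$ with zero sum such that $\beta_B\equiv rd$ and $|d(U)|\le1$ for every bond $U$ of $B$;*
- *(b) $2\beta_B=0$.*

A fractional triangle needs three fractional nodes, and it cannot occur when $2\beta=0$. So we have the following.

**Corollary 1.** *Suppose that the underlying graph of $D$ has no $K_4$ minor. If at most two supplies are non-integer, or if all supplies are multiples of $1/2$, then (1)–(3) describe $\operatorname{conv}(X)$.*

Next let $M$ be a totally unimodular matrix with $m$ linearly independent rows, and let $\beta\in(\mathbb R/\mathbb Z)^m$. A *system on* $(M,\beta)$ replaces (1) by $\tilde Mx=b$, where $b\equiv\beta$ and each column of $\tilde M$ is a column of $M$ or its negative. Such a system decomposes over the connected components of the column matroid of $M$, and a component with $\beta=0$ needs no cuts. The remaining case is settled by the next theorem.

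**Theorem 2.** *Suppose that the column matroid of $M$ is connected and $\beta\neq0$. If the matroid has an $M(K_4)$ minor, then $SC\ne\operatorname{conv}(X)$ for some system on $(M,\beta)$. Otherwise, up to unimodular row operations, the systems on $(M,\beta)$ are the networks on a pair whose graph has no $K_4$ minor, and Theorem 1 applies.*

By (4), (i) implies (ii). We prove (iii) ⇒ (iv) in Section 2, (iv) ⇒ (i) in Section 3, and (ii) ⇒ (iii) in Section 4. Section 5 contains the proof of Theorem 2 and the application to warehouses. Section 6 discusses separation and the scope of the results.

## 2. Pairs without the two minors

Replacing each node $v$ by $V_v$ turns a model in a block $B$ into a model in $G$ with the same residues. Thus (iii) passes to the blocks. A block consisting of one edge with $\beta_B\neq0$ satisfies (a) with $d=(1,-1)$. For the other blocks, (iv) follows from the two lemmas below. We use the fact that disjoint connected sets in a connected graph can be grown until they cover all nodes.

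**Lemma 1.** *If $G$ is 2-connected, has a $K_4$ minor and $\beta\ne0$, then $(G,\beta)$ has a fractional $K_4$.*

**Proof.** As $K_4$ is cubic, $G$ contains a subdivision $H$ of $K_4$. Let $u$ be a fractional node, and note that $G-u$ is connected.

If $u$ is a branch node of $H$, split $H-u$ into three connected, pairwise adjacent sets, each adjacent to $u$. Grow them in $G-u$. Together with $\{u\}$ they form a fractional $K_4$.

Otherwise we find disjoint connected sets $V_1,\dots,V_4$ in $G-u$ such that $u$ is adjacent to $V_1$ and $V_2$, and adding $u$ to either of these makes the four sets pairwise adjacent.

- If $u$ lies on $H$, cut its path at $u$ and cut each of the other five paths of $H$ at an edge.
- If $u$ is not on $H$, there are two paths from $u$ to distinct nodes of $H$ that share only $u$ and meet $H$ only at their ends. Cut each of the six paths of $H$ at an edge, so that these two ends fall in different sets $V_1$ and $V_2$. Add the interiors of the two paths to these sets.

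Grow the four sets in $G-u$. We obtain two $K_4$-models, one containing $V_1$ and the other $V_1\cup\{u\}$. At least one of these two sets is fractional. □

**Lemma 2.** *If $G$ is 2-connected, $\beta\ne0$ and there is no fractional triangle, then (a) or (b) holds for $G$.*

**Proof.** We first show that $\beta(u)=\pm\beta(v)$ for any two fractional nodes $u,v$. Take a cycle through $u$ and $v$. Deleting $u$ and $v$ from it leaves one or two paths. Grow these within their components of $G-\{u,v\}$, and take each remaining component as a further set. This partitions $V\setminus\{u,v\}$ into connected sets $W_1,\dots,W_m$, each adjacent to both $u$ and $v$. Moreover, $m\ge2$ or $uv\in E$.

If no $W_i$ is fractional, then $\beta(u)=-\beta(v)$. Otherwise let $W_1$ be fractional and let $W$ be the union of the others. Both $(W_1,\{u\},W\cup\{v\})$ and $(W_1,\{v\},W\cup\{u\})$ are $K_3$-models. Their third sets cannot be fractional, so $\beta(u)=\beta(v)$.

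Hence all residues lie in $\{0,r,-r\}$ for some $r\in(0,1)$. If $r=1/2$, then (b) holds. Otherwise define $d\in\{0,\pm1\}^V$ by $\beta\equiv rd$. We prove $|d(U)|\le1$ for all bonds $U$ by induction on $|U|$.

Let $|U|\ge2$. Some $w\in U$ has a neighbor outside $U$ and is not a cut node of $G[U]$. This is clear if $G[U]$ has no cut node. If it has one, any end block of $G[U]$ contains such a node, since $G$ has no cut node. As $G-w$ is connected, $(U\setminus\{w\},\{w\},V\setminus U)$ is a $K_3$-model, and $U\setminus\{w\}$ is a bond. If $|d(U)|>1$, then by induction the three residues are $r,r,-2r$ or their negatives. This is a fractional triangle, a contradiction.

Finally, $V\setminus\{v\}$ is a bond for every node $v$, so $|d(V)|\le2$. Since $rd(V)$ is an integer and $r\neq1/2$, we get $d(V)=0$. □

## 3. Proof of the convex hull result

We write each point of $F$ as the mean of a random point of $X$. All random variables below take finitely many values.

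### 3.1. Two families of distributions

A *rounding* of a real number $k$ is a random variable with mean $k$ and values in $\{\lfloor k\rfloor,\lceil k\rceil\}$.

For $(k,k')\in\mathbb R^2$, let $\lambda(k,k')$ be the distribution of a pair $(K,K')$ such that $K$, $K'$ and $K'-K$ are roundings of $k$, $k'$ and $k'-k$. It exists: take $(\lfloor k+\theta\rfloor,\lfloor k'+\theta\rfloor)$ with $\theta$ uniform on $[0,1)$. It is unique, because the conditions allow at most three corners of a unit square and prescribe the mean.

For $(n,p)\in\mathbb R\times[0,1]$, let $\mu(n,p)$ be the distribution that is supported on three consecutive integers, has mean $n$, and gives probability $p$ to the odd integers. It exists and is unique, because the triangles with vertices $(j,\,j\bmod 2)$, $j=i-1,i,i+1$, triangulate the strip $\mathbb R\times[0,1]$.

Both families are preserved by negation and by integer translations. An odd translation replaces $p$ by $1-p$.

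**Lemma 3.** *Let $i$ range over $\{1,2,3\}$.*

*(a) If $\sum_i(k_i,k'_i)=(0,0)$, there are random pairs $(K_i,K'_i)\sim\lambda(k_i,k'_i)$ whose sum is always $(0,0)$.*

*(b) If $\sum_in_i=0$ and $(p_1,p_2,p_3)$ is a convex combination of 0-1 vectors with even sum, there are random integers $N_i\sim\mu(n_i,p_i)$ whose sum is always $0$.*

**Proof.** (a) The $3\times3$ matrix with rows $(k_i,\,-k'_i,\,k'_i-k_i)$ has zero row and column sums. By the integrality of transportation polytopes, it is a convex combination of integer matrices with zero row and column sums, obtained by rounding each entry up or down.

(b) Translate the three distributions so that they are supported on $\{-1,0,1\}$. The required sum becomes an integer $m$, and $p$ becomes a convex combination of 0-1 vectors whose sums have the parity of $m$. By negation we may assume $m\ge0$.

Let $u_i$ and $v_i$ be the probabilities of $1$ and $-1$. Then $p_i=u_i+v_i$ and $\sum u_i-\sum v_i=m$. Below, $\{i,j,l\}=\{1,2,3\}$ and $e_i$ is a unit vector.

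- $m=0$. Put $\sigma=\sum u_i=\sum v_i$. The inequalities $\sum p_i\le2$ and $p_i\le p_j+p_l$ give $\sigma\le1$ and $u_i\le v_j+v_l$. These are Hall's conditions for a nonnegative matrix $(q_{ij})$ with zero diagonal, row sums $u$ and column sums $v$. Take $e_i-e_j$ with probability $q_{ij}$, and $0$ with probability $1-\sigma$.
- $m=1$. The inequality $p_j+p_l-p_i\le1=\sum u_i-\sum v_i$ gives $u_i\ge v_j+v_l$. Take $e_j+e_l-e_i$ with probability $v_i$, and $e_i$ with probability $u_i-v_j-v_l$.
- $m=2$. From $\sum p_i\le2$ we get $v=0$. Take $e_j+e_l$ with probability $1-u_i$.
- $m=3$. Here $u=(1,1,1)$. Take $(1,1,1)$.

In each case the probabilities sum to one and the marginals are as required. □

### 3.2. Rounding flows

A *$T$-join* is a set of arcs whose odd-degree nodes, ignoring directions, are exactly those of $T$.

**Proposition 1.** *Let $D$ be a digraph, possibly with loops, whose underlying graph has no $K_4$ minor. Let $d,d'$ be integer vectors.*

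*(a) Given a $d$-flow $k$ and a $d'$-flow $k'$, there is a random pair consisting of an integer $d$-flow $K$ and an integer $d'$-flow $K'$, with $(K_a,K'_a)\sim\lambda(k_a,k'_a)$ for every arc $a$.*

*(b) Let $T=\{v:d_v\text{ odd}\}$. Given a $d$-flow $n$ and the mean $p$ of the incidence vector of a random $T$-join $Y$, there is a random integer $d$-flow $N$ with $N_a\sim\mu(n_a,p_a)$ for every arc $a$.*

**Proof.** We use induction on the number of arcs, the case of no arcs being trivial. An arc may be reversed if its flow values are negated. A simple graph with minimum degree at least three has a $K_4$ minor [9], so one of the following cases occurs.

*There is a loop.* Delete it, apply induction, and sample its value independently.

*A node $v$ has degree one.* The flows on its arc $a$ are integers determined by the supplies of $v$, and in (b) we have $p_a=d_v\bmod2$. So the prescribed distribution is a point mass. Contract $a$, adding the supplies of its ends, and apply induction.

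*A node $v$ has degree two*, with $a$ entering and $c$ leaving. The flow on $c$ is that on $a$ plus the integer supply of $v$. In (b), $p_c=p_a$ if $d_v$ is even, and $p_c=1-p_a$ if $d_v$ is odd. So the distribution prescribed on $c$ is the corresponding translate of that on $a$. Contract $c$, apply induction, and define the value on $c$ by conservation at $v$.

*Two arcs $a,c$ are parallel*, say with the same direction. Replace them by one arc $e$ carrying the sum of their flows. In (b), put $e$ in $Y$ when exactly one of $a,c$ was in $Y$. This gives a random $T$-join of the new digraph, and $(p_a,p_c,p_e)$ is a convex combination of 0-1 vectors with even sum.

Apply induction to the new digraph. Lemma 3, used with the values on $a$ and $c$ and the negated value on $e$, couples the distributions prescribed on $a$ and $c$ so that their sum has the distribution prescribed on $e$. Sample the values on $a$ and $c$ from this coupling, conditional on the value already chosen on $e$. □

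### 3.3. Proof that (iv) implies (i)

Equations (1) hold if and only if, for each block $B$, the restriction of $x$ to the arcs on $B$ is a flow with supplies $b(V_v)$. Thus $P$ and $X$ are products over the blocks. The flow covers of a block are flow covers of $D$. So we may assume that $G$ is a block.

We make two observations.

First, *cuts decompose into bonds*. Given $\emptyset\ne U\subsetneq V$, take each component $W$ of $G[U]$ and the complement of each component of $G-W$. These complements $U_i$ are bonds. The sets $\delta^+(U_i)$ partition $\delta^+(U)$, the sets $\delta^-(U_i)$ partition $\delta^-(U)$, and $d(U)=\sum_id(U_i)$ whenever $d(V)=0$.

Second, given $(x,z)\in F$, it suffices to find a random $(\hat x,\hat z)\in X$ with $\mathbb E\hat x=x$ and $\mathbb E\hat z\le z$. Since $z\le1$, we can then switch components of $\hat z$ from 0 to 1 with suitable probabilities to obtain the mean $z$.

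**Case $\beta=0$.** By the integrality of flows, $x$ is the mean of a random 0-1 flow $\hat x$. Take $\hat z=\hat x$.

**Case (a).** Define

$$c^+_a=\min\Big\{\frac{x_a}{r},\frac{z_a-x_a}{1-r}\Big\},\qquad c^-_a=\min\Big\{\frac{x_a}{1-r},\frac{z_a-x_a}{r}\Big\}.$$

By Hoffman's circulation theorem [16], a $d$-flow $g$ with $-c^-\le g\le c^+$ exists if and only if

$$d(U)\le c^+(\delta^+(U))+c^-(\delta^-(U))\qquad U\subseteq V.$$

It is enough to check bonds. For a bond with $d(U)\le0$ the condition is trivial. Otherwise $d(U)=1$, so $b(U)$ has fractional part $r$ and the condition is (3). Hence $g$ exists.

Put $k=x-rg$ and $k'=x+(1-r)g$. The bounds on $g$ say exactly that

$$0\le x-rg\le z,\qquad 0\le x+(1-r)g\le z.\tag{5}$$

The supplies of $k$ and $k'$ are $b-rd$ and $b+(1-r)d$, which are integer. Proposition 1(a) gives random flows $K,K'$, and they are 0-1 by (5). Set

$$\hat x=(1-r)K+rK',\qquad \hat z_a=\max\{K_a,K'_a\}.$$

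Then $(\hat x,\hat z)\in X$ and $\mathbb E\hat x=x$. As $K'_a-K_a$ is a rounding of $k'_a-k_a$, its positive part has mean $(k'_a-k_a)^+$. Therefore $\mathbb E\hat z_a=\max\{k_a,k'_a\}\le z_a$.

**Case (b).** Let $T$ be the set of fractional nodes and put $y_a=2\min\{x_a,z_a-x_a\}$. Then (3) says that

$$y(\delta^+(U)\cup\delta^-(U))\ge1\qquad\text{whenever }|U\cap T|\text{ is odd}.$$

By the theorem of Edmonds and Johnson [10], every nonnegative vector with this property dominates a convex combination $p$ of incidence vectors of $T$-joins.

The vector $n=2x$ is a flow with integer supplies $2b$, which are odd exactly on $T$. From $p\le y$ we get

$$p_a\le n_a\le 2z_a-p_a\le2-p_a,$$

so $\mu(n_a,p_a)$ is supported on $\{0,1,2\}$. Take $N$ from Proposition 1(b), and set $\hat x=N/2$ and $\hat z_a=\lceil N_a/2\rceil$. Then $(\hat x,\hat z)\in X$, $\mathbb E\hat x=x$, and $\mathbb E\hat z_a=(n_a+p_a)/2\le z_a$. □

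## 4. The two minors defeat all split cuts

Call a pair *bad* if $SC\ne\operatorname{conv}(X)$ for some network on it. We first lift badness from minors.

**Lemma 4.** *Let $V_1,\dots,V_h$ be a $K_h$-model of $(G,\beta)$ and let $\beta'(i)=\beta(V_i)$. If $(K_h,\beta')$ is bad, so is $(G,\beta)$.*

**Proof.** Take a network on $(K_h,\beta')$ with supplies $b'$ and sets $P',X',SC'$, and a point $w\in SC'\setminus\operatorname{conv}(X')$. Place its arcs on edges of $G$ joining the corresponding sets. Choose $b\equiv\beta$ with $b(V_i)=b'_i$, and an oriented spanning tree of each $G[V_i]$.

Every $b'$-flow extends uniquely to a $b$-flow using the tree edges. The tree flows are affine functions of the $b'$-flow, so they are bounded on $P'$. By adding an integer constant to each, and changing $b$ by integers accordingly, we may assume that they lie in $[0,q]$ for some integer $q\geq 1$. Replace each tree edge by $q$ parallel arcs that share its flow equally and have $z=1$.

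This defines an affine map $\phi:P'\to P$ under which each $z$ variable is either copied or equal to 1. Every split disjunction for $P$ therefore pulls back to one for $P'$, and $\phi(w)\in SC$. Forgetting the tree arcs maps $X$ into $X'$ and $\phi(w)$ to $w$. Hence $\phi(w)\notin\operatorname{conv}(X)$. □

**Lemma 5.** *Let $w^1,w^2,w^3\in X$, and let $e$ be a vector whose $z$ part is zero. If $\frac12(w^i+w^j)+e\in P$ for all $i\ne j$, then $\frac13(w^1+w^2+w^3)+\frac23e\in SC$.*

**Proof.** Given $\pi$, two of the three integers $\pi z^i$ have the same parity, say the first two. Then $\pi z$ is integer at $w=\frac12(w^1+w^2)+e$ and at $w^3$. The point in question is $\frac23w+\frac13w^3$. □

Each construction below takes place on a face of $P$. A point of $\operatorname{conv}(X)$ on that face is a convex combination of points of $X$ on the same face.

**Proposition 2.** *A triangle with three fractional nodes is bad.*

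**Proof.** Orient the triangle cyclically. In any flow with supplies congruent to $\beta$, the three edge flows are distinct modulo 1. Number the edges so that, for $i=2,3$, the flow on edge $i$ is congruent to the flow on edge 1 minus $p_i$, where $0<p_2<p_3<1$.

Put one arc with flow $u_1$ on edge 1, and two arcs with flows $u_i,y_i$ on edge $i=2,3$, all following the orientation. Choose $b\equiv\beta$ so that (1) reads

$$u_i+y_i=u_1+1-p_i\qquad i=2,3.$$

Consider the face on which $z=1$ for the $u$ arcs and $z=y_i$ for the $y$ arcs. At a point of $X$ on this face, $y$ is binary and $u_1\ge p_iy_i$. Consequently

$$u_1\ge p_2y_2+(p_3-p_2)y_3.\tag{6}$$

Equality holds at the three points $(u_1,u_2,u_3;y_2,y_3)$ given by

$$(0,\,1-p_2,\,1-p_3;\,0,0),\quad(p_2,\,0,\,1+p_2-p_3;\,1,0),\quad(p_3,\,p_3-p_2,\,0;\,1,1).$$

Each $u_i$ vanishes at only one of them, so all $u_i$ are positive at the three midpoints. Apply Lemma 5 with the vector $e$ that lowers each $u_i$ by a small $\varepsilon>0$. The resulting point of $SC$ is on the face and violates (6). □

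**Proposition 3.** *$K_4$ with $\beta\neq0$ is bad.*

**Proof.** By Proposition 2 and Lemma 4, we may assume that there is no fractional triangle. Every nonempty proper set of nodes is a bond. So Lemma 2 leaves, after numbering the nodes suitably,

$$\beta=(r,0,0,-r)\ \text{ with }0<r<1,\qquad\text{or}\qquad\beta=(\tfrac12,\tfrac12,\tfrac12,\tfrac12).$$

In both cases take one arc $ij$ for each $i<j$, and consider the face

$$z_{12}=z_{13}=z_{24}=z_{34}=1,\qquad z_{23}=x_{23}=:\alpha,\qquad z_{14}=x_{14}=:\tau.$$

*Two fractional nodes.* Let $b=(1+r,0,0,-1-r)$. At a point of $X$ on the face, $\alpha=1$ would force $x_{12}=1$ and $x_{13}=0$. Then $\tau=r$, which is impossible. So $\alpha=0$ at every point of $\operatorname{conv}(X)$ on the face.

The formulas

$$x_{12}=x_{34}=\tfrac12(1+r-\tau+\alpha),\qquad x_{13}=x_{24}=\tfrac12(1+r-\tau-\alpha)$$

embed the polygon

$$\Pi=\{(\alpha,\tau)\in[0,1]^2:\ \alpha+\tau\le1+r,\ \alpha-\tau\le1-r\}$$

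affinely in the face. With $c=\min\{r,1-r\}$, this polygon contains $(0,0)$, $(0,1)$, $(1,r)$ and the segment $\{c\}\times[0,1]$.

For every $\pi$ there is a point $w\in\Pi$ with $\alpha\ge c$ at which $\pi z$ is integer. If $\pi_{14}=0$, take $(1,r)$. Otherwise $\pi z$ varies by at least 1 along the segment, so we can take $w$ there. The point $(c/2,1/2)$ is a convex combination of $w$, $(0,0)$ and $(0,1)$, with weight at most $1/2$ on $w$. Its image thus belongs to $SC$, although it has $\alpha>0$.

*Four fractional nodes.* Let $b=(\frac32,\frac12,-\frac12,-\frac32)$. The solutions of (1) are

$$x_{12}=\tfrac12(1+\alpha-\tau)+\eta,\qquad x_{34}=\tfrac12(1+\alpha-\tau)-\eta,$$
$$x_{24}=\tfrac12(2-\alpha-\tau)+\eta,\qquad x_{13}=\tfrac12(2-\alpha-\tau)-\eta,$$

with $\eta\in\mathbb R$. These four values lie in $[0,1]$ exactly when

$$2|\eta|\le1-\max\{|\alpha-\tau|,\ |\alpha+\tau-1|\}.$$

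Thus $\eta=0$ at every point of $X$ on the face. Take the three points with $(\alpha,\tau)=(0,0),(1,0),(0,1)$. At each of their midpoints $\eta=1/4$ is feasible. Lemma 5 gives a point of $SC$ on the face with $\eta=1/6$. □

Lemma 4 and Propositions 2 and 3 show that (ii) implies (iii). The proof of Theorem 1 is complete. □

## 5. Totally unimodular systems and warehouses

### 5.1. Proof of Theorem 2

We use three standard facts, all of which can be found in [13].

- A connected binary matroid with no $M(K_4)$ minor is the cycle matroid of a series-parallel graph.
- Two totally unimodular representations of a matroid with full row rank differ only by unimodular row operations and changes of column signs.
- If $N$ is a connected minor of a connected matroid $M$ and $e\notin E(N)$, then $M\backslash e$ or $M/e$ is connected and has $N$ as a minor.

The first two facts prove the theorem when there is no $M(K_4)$ minor. Suppose now that there is one, and write $M$ for the matroid as well as the matrix.

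To delete a non-coloop from $(M,\beta)$, we drop its column. To contract a non-loop $e$, we pivot so that its column $M_e$ is a unit vector, and then drop that column and the corresponding row of $M$ and $\beta$. Contraction makes $\beta$ zero only if $\beta=\theta M_e$ for some $\theta\in\mathbb R/\mathbb Z$. Since all entries are $0,\pm1$, a nonzero $\beta$ can have this form for two elements only if they are parallel.

Take a smallest minor of the pair that is connected, has an $M(K_4)$ minor $N$, and has $\beta\ne0$. Denote it again by $(M,\beta)$. We claim that $M=N$.

By minimality and the third fact, $\beta$ is a multiple of $M_e$ for each $e\notin E(N)$. Two such elements would be parallel. One of them could then be deleted, preserving connectivity and $N$, contrary to minimality. So if $M\ne N$, there is exactly one such element $e$, and $M/e=N$.

In that case the dual $M^*$ is a loopless binary extension of $M(K_4)$ of rank 3. It is regular, so it is not the Fano matroid, and $e$ is parallel in $M^*$ to some element $f$. Hence $M/f\cong M(K_4)$. The elements $e$ and $f$ are not parallel in $M$, as $M/e$ has no loop. So $\beta$ remains nonzero in $M/f$, again contrary to minimality. This proves the claim.

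By the second fact and Proposition 3, some system on this minor has $SC\neq\operatorname{conv}(X)$. It lifts to the original pair as in Lemma 4. Pivot so that the contracted columns are unit vectors, and use no copies of the deleted columns. The variable of each contracted column is then a bounded affine function of the variables of the minor. Shift it by an integer and spread it over sufficiently many copies with $z=1$. □

### 5.2. The warehouse problem

Consider the warehouse problem of [18], with capacity 1 and initial stock $S\in(0,1)$. Form a path with a selling node followed by a buying node for each period, and join each of these nodes to a market node. The arcs of the path carry the stock, and the final stock returns to the market. The graph has no $K_4$ minor, and only the first node and the market are fractional.

By Corollary 1 and its proof, the flow covers of the initial segments of the path give the convex hull. Up to redundant inequalities, these are Theorems 1 and 2 of [18]. The same argument allows fixed costs on the stock arcs.

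We can also treat scenario trees, as arise in the stochastic warehouse problem [5]. Let the tree have root $0$. At each other node $t$ there may be any number of purchases and sales, each of at most one unit and each with its own 0-1 variable. Let $\xi_t$ be the amount bought minus the amount sold along the path from the root to $t$. The initial stock, any demands, and the lower and upper stock bounds at $t$ translate into $\ell_t\le\xi_t\le u_t$. With slack variables, this is

$$\xi_t-\sigma_t=\ell_t,\qquad\xi_t+\sigma'_t=u_t,\qquad\sigma_t,\sigma'_t\ge0.\tag{7}$$

Each of these equations, and each difference of two of them, has coefficients $0,\pm1$. It therefore has flow covers (3) if its right-hand side is fractional. For a slack variable we keep only the first term of the minimum.

**Corollary 2.** *Suppose that, for some $r\in(0,1)$, every $\ell_t$ and $u_t$ is congruent to $0$ or $r$ modulo 1. Then the linear relaxation, together with the flow covers of the equations (7) and of their pairwise differences, describes the convex hull.*

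**Proof.** Form a graph $H$ from the tree by joining each $t\ne0$ to the root with two more edges, which represent $\sigma_t$ and $\sigma'_t$. The tree edge into $t$ represents the net purchase at $t$. The equations (7) correspond to the fundamental cycles of $H$.

Since $H-0$ is a forest, $H$ has no $K_4$ minor. So $H$ is planar, and its dual $G$ has no $K_4$ minor either. By planar duality, (7) is equivalent to a system of flow equations on $G$, and the bonds of $G$ correspond to the cycles of $H$.

Every cycle of $H$ contains exactly two edges at the root, and its equation is one of those in the statement. Give each edge at the root the residue of its bound, or $0$ if it is a tree edge. The residue of a cycle is, up to sign, the difference of the residues of its two root edges.

A $K_3$-model of $G$ gives three cycles of $H$ that cover each edge zero or two times. These cycles use three root edges in pairs. Two of the three edges have the same residue, so the model is not a fractional triangle. Thus Theorem 1 applies.

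The slacks are bounded on the linear relaxation. Spread each equally over so many parallel arcs with $z=1$ that their minima in (3) are always attained by the first term. A point satisfying the stated inequalities then satisfies (3) for all bonds of $G$. Section 3 uses only these inequalities, by the decomposition of cuts into bonds. So the point lies in the convex hull. □

When the tree is a path, Corollary 2 overlaps with the results of [19].

## 6. Final remarks

The description in Theorem 1 can be separated in polynomial time. In a block of type (a), one maximum flow computation tests the existence of $g$. In a block of type (b), one needs a minimum odd cut [14]. For type (a), the constraints (1), (2), (5) and the flow equations for $g$ also form a tight extended formulation with one additional variable per arc.

Theorem 1 characterizes pairs $(G,\beta)$. A particular network on a bad pair may still be described by flow covers, for instance because it has few arcs. Side constraints on the 0-1 variables are not covered. This excludes the third variant in [18], where buying and selling in one period is forbidden.

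On a good pair, one round of split cuts always suffices. It would be interesting to know which minors govern the number of rounds needed on the other pairs.
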